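\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}

\newcommand{\myparagraph}[1]{\par\smallskip\par\noindent{\bf{}#1:~}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cM}{{\cal M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sP}{\mathbf{P}^{\uparrow}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rearrangement Bounds for Makespan Minimization on Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider makespan minimization on $m$ unrelated machines. Suppose that we know on {\em how many} machines each job can be completed within each time bound, but not on {\em which} ones. A natural guess for the worst case is the {\em sorted} instance, in which all jobs rank the machines in the same order. We ask how far this guess can be from the truth.

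We show that the optimal makespan of any instance is at most $5/3$ times that of its sorted instance, and that $5/3$ cannot be replaced by any constant below the golden ratio $1.618\ldots$

For the restricted assignment problem with feasibility factor $h$, where every job is eligible on at least $hm$ machines, we improve the factor to $3/2+13/(h\sqrt m)$. A factor of $3/2$ is necessary whenever $hm\le m-2$. Thus, for every fixed $0<h<1$, the best possible factor tends to exactly $3/2$ as $m$ grows. The threshold $h\approx 1/\sqrt m$ has the right order, since a factor of $8/5$ is necessary when $hm\le\sqrt m-2$. Given a schedule for the sorted instance, both upper bounds are attained in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of scheduling on unrelated machines consists of a set $\cJ$ of jobs, a set $\cM$ of $m$ machines, and a matrix $\bP=(p_{ij})$, where $p_{ij}$ is the time that job $j$ takes on machine $i$. Each job must be placed on one machine. The largest resulting machine load is the makespan, and $\OPT(\bP)$ denotes its minimum. In the {\em restricted assignment problem}, $p_{ij}\in\{p_j,\infty\}$, and $j$ is {\em eligible} on the machines where its time is finite.

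Arad, Mordechai and Shachnai \cite{AMS14} bounded the makespan in terms of the {\em feasibility factor} $h$, the largest number such that every job can use an $h$ fraction of the machines. For a restricted instance with largest job $p_{\max}$ and average machine load $L$, they obtain makespan $p_{\max}+L/h$. This bound counts the machines available to a job and ignores their identity. It is natural to ask what the best bound of this kind is. The complete counting information is the {\em feasibility profile}
\[
h_j(t)=\frac{|\{i\in\cM : p_{ij}\le t\}|}{m}\qquad (j\in\cJ,\ t>0).
\]

One instance with a given profile looks more congested than all the others. Sort the processing times of each job in non-decreasing order, so that machine $1$ is the best machine for every job, machine $2$ is the second best, and so on. We call the result the {\em sorted instance} $\sP$. It has the same profile as $\bP$, so no upper bound that depends only on the profile can be smaller than $\OPT(\sP)$. This leads to our question.

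\begin{quote}
Is the sorted instance the worst instance with its feasibility profile? If not, how large can $\OPT(\bP)/\OPT(\sP)$ be, and how does this depend on the feasibility factor?
\end{quote}

In this paper we show that spreading the preferences of the jobs over different machines can increase the optimum, but by a factor of at most $5/3$. For restricted instances with a large feasibility factor, we determine the worst factor asymptotically.

\subsection{Prior Work}

Lenstra et al. \cite{LST90} gave a $2$-approximation algorithm for unrelated machines, and Shmoys and Tardos \cite{ST93} extended it to assignment costs. For restricted assignment, Svensson \cite{S12} bounded the integrality gap of the configuration LP by $33/17$, and Jansen and Rohwedder \cite{JR17} by $11/6$. These results compare an instance with its own relaxation. Bounds in terms of the feasibility factor appear in \cite{AMS14} and in the thesis of Mordechai \cite{M15}. Sorted restricted instances are known as instances with {\em inclusive processing sets}, and admit a polynomial-time approximation scheme \cite{OLL08} (see also \cite{EL11}).

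The closest results to ours concern list coloring. Seymour \cite{Sey98} proved that a matroid that can be partitioned into $k$ independent sets can be colored from any lists of size $k$. Laso\'n \cite{L15} allowed unequal sizes: a matroid is colorable from all lists of prescribed sizes $k_e$ if and only if it is colorable from the lists $\{1,\ldots,k_e\}$. When all jobs of a restricted instance have the same size, the job sets that fit on a machine form a uniform matroid, so the sorted instance is exactly the worst one. Jobs of different sizes do not form a matroid.

In fair division, Bouveret and Lema\^{\i}tre \cite{BL16} showed that instances with a common ranking are the hardest ones for maximin shares. In scheduling terms, they sort the entries of each machine, whereas we sort the entries of each job.

We are not aware of an earlier study of the ratio $\OPT(\bP)/\OPT(\sP)$. Graham's list scheduling argument \cite{G66} bounds it by $2$ (see Section~\ref{sec:prel}).

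\subsection{Our Contribution}

In Section~\ref{sec:general} we prove that, over all instances on unrelated machines,
\[
\frac{1+\sqrt5}{2}\ \le\ \sup_{\bP}\frac{\OPT(\bP)}{\OPT(\sP)}\ \le\ \frac53 .
\]
The lower bound holds for restricted instances. It also holds for unrelated instances in which no processing time exceeds $\OPT(\sP)$. We do not determine the supremum within this interval.

Our main result, proved in Section~\ref{sec:restricted}, concerns restricted instances. Let $R(m,k)$ be the supremum of $\OPT(\bP)/\OPT(\sP)$ over restricted instances with $m$ machines and feasibility factor $h=k/m$. We show that
\[
\frac32\ \le\ R(m,k)\ \le\ \frac32+\frac{13}{h\sqrt m}\qquad\mbox{for }1\le k\le m-2 .
\]
Within this range, the answer to our question is therefore $3/2+o(1)$ as soon as $h\sqrt m\to\infty$. In contrast, $R(m,k)\ge 8/5$ for $k\le m^{1/2}-2$, $R(m,k)\ge 21/13$ for $k\le m^{1/4}-2$, and so on along ratios of Fibonacci numbers.

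Both upper bounds come from polynomial-time algorithms that convert a schedule for $\sP$ into a schedule for $\bP$. The factors are not approximation ratios, since $\OPT(\bP)$ may be much smaller than $\OPT(\sP)$. They give a makespan guarantee that is within a small constant of the best one the profile permits. The bound $p_{\max}+L/h$ does not have this property. For $m$ unit jobs, one eligible on $hm$ machines and the others on all machines, it equals $1+1/h$, while $\OPT(\sP)=1$.

\myparagraph{Techniques}
Both algorithms go over the machines of the sorted schedule in order. After $r$ of them have been handled, at most $r$ real machines are allowed a large load, so the next long job still has somewhere to go. A volume argument maintains this invariant at makespan $5/3$.

To approach $3/2$, we give each machine a capacity and keep almost all machines at least half full, as in the analysis of First Fit for bin packing. Eligibility constraints can prevent later jobs from filling a newly opened machine. We therefore look ahead and open the machine that can be half filled soonest. Two estimates then support each other. If few machines are waiting to be filled, then jobs have many machines to choose from; and if jobs had many choices, then only $O(\sqrt m)$ machines can be waiting.

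\section{Preliminaries}
\label{sec:prel}

Let $\cM=\{1,\ldots,m\}$. We assume that $p_{ij}\in(0,\infty]$ and that every job has a finite time on some machine. The entry $p^{\uparrow}_{rj}$ of $\sP$ is the $r$-th smallest of $p_{1j},\ldots,p_{mj}$. The feasibility factor of a restricted instance is $h=\min_j|\{i:p_{ij}<\infty\}|/m$.

A {\em grouped instance} consists of a {\em size} $p_j>0$ and a {\em list} $M_j\subseteq\cM$ for each job $j$, together with a partition of $\cJ$ into possibly empty {\em groups} $B_1,\ldots,B_m$, such that
\begin{equation}
\label{eq:groups}
p(B_r)\le 1\qquad\mbox{and}\qquad |M_j|\ge r\quad\mbox{for all } j\in B_r .
\end{equation}
Here $p(S)=\sum_{j\in S}p_j$. An assignment must place every job on a machine in its list. The {\em load} $\ell_i$ is the total size of the jobs currently placed on machine $i$.

Suppose that we are given an assignment for $\sP$, scaled to have makespan $1$. Let $B_r$ be the set of jobs on machine $r$. For $j\in B_r$, put $p_j=p^{\uparrow}_{rj}$ and $M_j=\{i:p_{ij}\le p_j\}$. Then (\ref{eq:groups}) holds, and the makespan of any assignment for this grouped instance is an upper bound on its makespan in $\bP$. If $\bP$ is restricted, then $M_j$ is the set of machines on which $j$ is eligible. Conversely, any grouped instance is a restricted instance $\bP$ with $\OPT(\sP)\le1$, because in $\sP$ we may place $B_r$ on machine $r$. Hence it suffices to study grouped instances.

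A makespan of $2$ is easy to obtain. Take the groups in order and put each job on a least loaded machine in its list. When a job of $B_r$ is placed, the total load is at most $r$, so the chosen machine has load at most $1$.

\section{Bounds for General Instances}
\label{sec:general}

\subsection{Scheduling Algorithm}

\begin{theorem}
\label{thm:general}
There is a polynomial-time algorithm that, given an instance $\bP$ on unrelated machines and an assignment for $\sP$ of makespan $T$, finds an assignment for $\bP$ of makespan at most $\frac53T$. In particular, $\OPT(\bP)\le\frac53\OPT(\sP)$.
\end{theorem}

We pass to the grouped instance and shorten the lists so that $|M_j|=r$ for $j\in B_r$. A job is {\em long} if $p_j>1/3$ and {\em short} otherwise. Each group has at most two long jobs. A machine is {\em heavy} if $\ell_i>2/3$ and {\em light} otherwise. Machine $i$ is {\em safe} for job $j$ if it is light and $\ell_i+p_j\le 2/3$, or if it is heavy and $\ell_i+p_j\le5/3$.

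The {\em residue} of machine $i$ is $e_i=\ell_i$ if $i$ is light, and $e_i=\ell_i-2/3$ if $i$ is heavy. Residues are non-negative, and with $H$ heavy machines the total load is $\frac23H+\sum_ie_i$. If $i$ is not safe for $j$, then
\begin{equation}
\label{eq:residue}
e_i>\tfrac23-p_j\ \mbox{ if $i$ is light},\qquad e_i>1-p_j\ \mbox{ if $i$ is heavy}.
\end{equation}
We first prove two lemmas, one for each kind of job.

\begin{lemma}
\label{lem:short}
Suppose that only jobs of $B_1\cup\cdots\cup B_r$ have been placed. If a short job $j\in B_r$ has no safe machine in its list, then fewer than $r$ machines are heavy.
\end{lemma}

\begin{proof}
By (\ref{eq:residue}), each of the $r$ machines in $M_j$ has residue greater than $1/3$. With $r$ or more heavy machines, the total load would exceed $\frac23r+\frac13r=r$, contradicting (\ref{eq:groups}). \qed
\end{proof}

\begin{lemma}
\label{lem:long}
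Suppose that only jobs of $B_1\cup\cdots\cup B_{r-1}$ have been placed, that exactly $r-1$ machines are heavy, and that $B_r$ has two long jobs $u,v$. Then $M_u\cap M_v$ contains a light machine, or one of $u,v$ has a safe machine in its list.
\end{lemma}

\begin{proof}
Assume that neither holds, and let $s=|M_u\cap M_v|$. The $s$ common machines are heavy, so each has residue greater than $1-\min\{p_u,p_v\}\ge1/2$. Each list has $r-s$ further machines. By (\ref{eq:residue}) and $p_u+p_v\le1$,
\[
\sum_ie_i\ \ge\ \frac s2+(r-s)\left(\frac23-p_u+\frac23-p_v\right)\ \ge\ \frac r3 .
\]
The total load is then at least $\frac23(r-1)+\frac13r>r-1$, contradicting (\ref{eq:groups}). \qed
\end{proof}

\begin{algorithm}[H]
\caption{$A_{G}$}
For $r=1,\ldots,m$, perform the following round.
\begin{enumerate}
\item If $B_r$ has two long jobs whose lists share a light machine, place both jobs on that machine.
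\item Order the unplaced jobs of $B_r$ with the long jobs first. If one of these long jobs has a safe machine in its list, begin with such a job.
\item In this order, place each job on a safe machine in its list if there is one, and on a light machine in its list otherwise.
\end{enumerate}
\end{algorithm}

\noindent{\bf Proof of Theorem \ref{thm:general}.}
Placing a single job on a safe machine creates no heavy machine and keeps the load at most $5/3$. Call every other placement {\em paid}, counting Step 1 as one placement. A paid placement adds at most $1$ to a light machine. It therefore keeps the load at most $5/3$ and creates at most one heavy machine.

We show by induction on $r$ that fewer than $r$ machines are heavy before each paid placement of round $r$. This ensures that the light machine required in Step 3 exists, and that the round ends with at most $r$ heavy machines.

Round $r$ starts with at most $r-1$ heavy machines. The long jobs cause at most two paid placements. If the round starts with exactly $r-1$ heavy machines, then by Lemma~\ref{lem:long} they cause at most one. This proves the claim for long jobs. For short jobs it is Lemma~\ref{lem:short}. \qed

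\subsection{Lower Bounds}

Define $\rho_1=3/2$ and $\rho_{d+1}=1+\rho_d/(1+\rho_d)$. The sequence $\frac32,\frac85,\frac{21}{13},\ldots$ increases to the positive root of $\rho^2=\rho+1$, which is $(1+\sqrt5)/2$.

\begin{theorem}
\label{thm:lower}
For all integers $k,d\ge1$ and $m\ge(k+2)^{2^{d-1}}$, there is a restricted instance $\bP$ with $m$ machines and feasibility factor $k/m$, such that $\OPT(\sP)=1$ and $\OPT(\bP)\ge\rho_d$. For $d\ge2$, these two relations remain true if every infinite processing time is replaced by $1$.
\end{theorem}

The construction is recursive. In a grouped instance, a {\em relaxed} assignment may also place a job outside its list, where it takes time $1$.

\begin{lemma}
\label{lem:lift}
Let $k\ge1$ and $m\ge k+2$. Suppose that a grouped instance on $m$ machines has all lists of size at least $k$ and optimal makespan at least $\rho>0$. Then, for every $m'\ge m^2$, there is a grouped instance on $m'$ machines, with smallest list size $k$ and largest job size $1$, in which every relaxed assignment has makespan at least $1+\rho/(1+\rho)$.
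\end{lemma}

\begin{proof}
Let $\gamma=\rho/(1+\rho)$, so that $(1-\gamma)\rho=\gamma$. The new instance has three kinds of jobs.
\begin{enumerate}
\item The {\em old} jobs keep their lists and groups. Their sizes are multiplied by $1-\gamma$.
\item For $r\le m$, group $B_r$ receives a {\em private} job of size $\gamma$, whose list consists of $\max\{r,k\}$ new machines. These lists are pairwise disjoint.
\item For $m<r\le m'$, group $B_r$ consists of a {\em unit} job of size $1$, whose list contains all $m'$ machines.
\end{enumerate}
There are enough machines. Indeed, $\sum_{r\le m}(m-\max\{r,k\})\ge2(m-2)+1\ge m$, and so $m+\sum_{r\le m}\max\{r,k\}\le m^2$. Condition (\ref{eq:groups}) holds, and the private job of $B_1$ has a list of size $k$.

Suppose that a relaxed assignment has makespan less than $1+\gamma$. Mark the machine of each of the $m'-m$ unit jobs and of each of the $m$ private jobs. Make one more mark as follows. If some old job is placed outside its list, mark the machine of one such job. Otherwise, some old machine receives load at least $(1-\gamma)\rho=\gamma$ from old jobs, and we mark that machine.

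The $m'+1$ marks stand for disjoint sets of jobs, each contributing load at least $\gamma$. A mark for a job that takes time $1$ therefore shares its machine with no other mark. The remaining marks lie in pairwise disjoint sets, namely the private lists and the set of old machines. Hence $m'+1$ distinct machines are marked, a contradiction. \qed
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Let $d=1$, $m\ge k+2$ and $K=\{1,\ldots,k\}$. Each of $B_1,\ldots,B_k$ consists of a job of size $1$ with list $K$. Group $B_{k+1}$ has two jobs of size $1/2$, with lists $K\cup\{k+1\}$ and $K\cup\{k+2\}$. Each later group consists of a job of size $1$ with list $\cM$.

If the makespan is less than $3/2$, then every job of size $1$ is alone on its machine. The first $k$ jobs occupy $K$, and the two halves occupy machines $k+1$ and $k+2$. This leaves $m-k-2$ machines for $m-k-1$ jobs of size $1$, which is impossible.

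To pass from $d$ to $d+1$, apply Lemma~\ref{lem:lift} to the instance with $(k+2)^{2^{d-1}}$ machines. The bound for relaxed assignments covers both versions of the statement. In each version, the groups give $\OPT(\sP)\le1$, and a job of size $1$ gives equality. \qed

\section{A Sharper Bound for the Restricted Assignment Problem}
\label{sec:restricted}

By Theorem~\ref{thm:lower}, the golden ratio lower bound for unrelated machines persists when every job can run on every machine within time $\OPT(\sP)$. For restricted instances, a large feasibility factor does help. Throughout this section $\bP$ is restricted, $h$ is its feasibility factor, and $k=hm$.

\subsection{Overview of the Case of Equal List Sizes}

If all jobs are eligible on exactly $k$ machines, then $\sP$ amounts to $k$ identical machines. In this case the sorted instance is exactly the worst one. This follows from the folklore greedy list coloring of interval graphs.

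\begin{proposition}
\label{prop:equal}
If the jobs can be scheduled on $k$ identical machines with makespan $T$, and each job is eligible on at least $k$ machines in $\bP$, then $\OPT(\bP)\le T$.
\end{proposition}

\begin{proof}
Let each job keep the half-open time interval in which it runs on the identical machines. Assign the jobs in order of starting time. When a job starts, at most $k-1$ previously assigned jobs are running, so one of its eligible machines is idle. \qed
\end{proof}

List scheduling \cite{G66} achieves $T\le p_{\max}+p(\cJ)/k=p_{\max}+L/h$, so this recovers the bound of \cite{AMS14}. For unequal list sizes the argument breaks down, since a job with a short list may find all its machines taken by jobs with longer lists. By Theorem~\ref{thm:lower}, a factor of $3/2$ can be lost even when $k=m-2$.

\subsection{Scheduling Algorithm}

\begin{theorem}
\label{thm:restricted}
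There is a polynomial-time algorithm that, given a restricted instance $\bP$ with $m$ machines and feasibility factor $h$, and an assignment for $\sP$ of makespan $T$, finds an assignment for $\bP$ of makespan at most
\[
\left(\frac32+\frac{13}{h\sqrt m}\right)T .
\]
\end{theorem}

We pass to the grouped instance, in which $|M_j|\ge\max\{r,k\}$ for $j\in B_r$. Let
\[
\eps=\frac{9}{h\sqrt m}=\frac{9\sqrt m}{k},\qquad \beta=\frac12+\eps .
\]
If $\eps>1/6$, then Theorem~\ref{thm:general} gives the result. We therefore assume that $\eps\le1/6$.

\begin{definition}
At any time, each machine is {\em closed}, {\em low} or {\em high}, with {\em capacity} $0$, $\beta$ or $1+\beta$, respectively. The {\em quota} of a low or high machine is half its capacity, that is,
\[
q_L=\frac14+\frac\eps2\qquad\mbox{or}\qquad q_H=\frac34+\frac\eps2 .
\]
Job $j$ {\em fits} on machine $i$ if $\ell_i+p_j$ is at most the capacity of $i$. A job is {\em tiny} if $p_j<\eps/3$.
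\end{definition}

Note that $\beta<q_H<1$ and $q_L+q_H\le7/6$. Order the jobs by increasing group index, and within each group by non-increasing size. We write $\prec$ for this order, and let $\infty$ come after all jobs. The algorithm {\em raises} machines from closed to low, or from closed or low to high. It also keeps a set $D$ of deferred tiny jobs.

\begin{algorithm}[H]
\caption{$A_{R}$}
Initially all machines are closed and $D=\emptyset$. Go over the jobs in the order $\prec$, skipping those already placed. The {\em turn} of job $j\in B_r$ is as follows.
\begin{enumerate}
\item If $j$ fits on a machine in $M_j$, place it there and end the turn.
\item Otherwise $j$ is {\em stuck}. If fewer than $r$ machines are high, the {\em target} of $j$ is high, and $A_j$ is the set of machines in $M_j$ that are not high. If not, the target is low, and $A_j$ is the set of closed machines in $M_j$. Let $q$ be the quota of the target.
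\item If $j$ is not tiny, do the following.
\begin{enumerate}
\item For each $i\in A_j$, list $j$ and then, in order, all unplaced jobs $j'\succ j$ with $i\in M_{j'}$ and $p_{j'}\le q$. Let $F_{ij}$ be the shortest prefix of this sequence with $\ell_i+p(F_{ij})\ge q$, and let $\tau_{ij}$ be its last job. If there is no such prefix, let $F_{ij}$ be the whole sequence and $\tau_{ij}=\infty$.
\item Choose $i\in A_j$ with the earliest $\tau_{ij}$, and set $\tau_j=\tau_{ij}$. Raise $i$ to the target and place all of $F_{ij}$ on it.
\end{enumerate}
\item If $j$ is tiny, add it to $D$. If there is an $i\in A_j$ with $p(\{j'\in D:i\in M_{j'}\})\ge q$, raise one such $i$ to the target. Move jobs $j'\in D$ with $i\in M_{j'}$ from $D$ to $i$, starting with $j$, until $\ell_i\ge q$.
\end{enumerate}
{\bf Final phase.} Place each job left in $D$ on a machine in its list that has so far received the least load in this phase.
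\end{algorithm}

We show in Lemma~\ref{lem:pending} that $A_j$ is never empty. The next three lemmas apply to the run up to any turn that it reaches.

\begin{lemma}
\label{lem:basic}
During the turns of $B_r$, at most $r$ machines are high. A stuck job of size greater than $1/2$ has target high. Before the final phase, no machine exceeds its capacity.
\end{lemma}

\begin{proof}
The first claim follows from the rule in Step 2. A job of $B_r$ with $p_j>1/2$ is the first job of its group. At most $r-1$ machines are high at its turn, so its target is high.

Step 1 respects the capacities. When job $j$ raises a machine, that machine is below its new quota, and $j$ is the first job added. If the target is high, the load becomes at most $\beta+1$. If the target is low, it becomes $p_j\le1/2$. Each further job in that step has size at most $q$ and is added to a load below $q$. The load thus stays within the capacity $2q$. \qed
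\end{proof}

A job $j$ that has performed Step 3 is {\em pending} at the turn of job $j^*$ if $j\prec j^*\preceq\tau_j$. A machine is {\em settled} at that turn if it was not raised by any pending job. A job is placed ahead of its turn only as a member of some $F_{ij}$, and a raise misses its quota only if $\tau_j=\infty$. Hence, at the start of the turn of $j^*\in B_r$:
\begin{description}
\item[(S1)] The settled machines hold only jobs that precede $j^*$, so their total load is at most $r$.
\item[(S2)] Every settled low or high machine has load at least its quota.
\end{description}

We first show that a stuck job has many choices when few jobs are pending.

\begin{lemma}
\label{lem:choices}
Let $j$ be a stuck job with $p_j\le1/2$, and suppose that at most $\eps k/3$ jobs are pending at its turn. Then $|A_j|\ge\eps k/2$. If $p_j\le1/6$, then $|A_j|\ge k/4$.
\end{lemma}

\begin{proof}
Let $j\in B_r$ and $N=|M_j|\ge\max\{r,k\}$. Let $u\le\eps N/3$ be the number of machines that are not settled, and let $b$ be the number of settled machines in $M_j\setminus A_j$. Then $|A_j|\ge N-b-u$. We claim that
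\begin{equation}
\label{eq:blocked}
b\le\frac{N}{1+\eps},\qquad\mbox{and}\qquad b\le\frac{N}{4/3+\eps}\quad\mbox{if }p_j\le\frac16 .
\end{equation}

Suppose that the target is high. The $b$ machines are high and $j$ fits on none of them, so each has load greater than $1+\beta-p_j=3/2+\eps-p_j$. By (S1), their total load is at most $N$, which gives (\ref{eq:blocked}).

Suppose that the target is low. Exactly $r$ machines are high, and at least $r-u$ of them are settled. Subtract $q_H$ from the load of each settled high machine. By (S2) the remainders are non-negative, and by (S1) the total load remaining on settled machines is at most
\[
r-q_H(r-u)\ \le\ (1-q_H)N+u\ \le\ \left(\frac14-\frac\eps2+\frac\eps3\right)N\ \le\ \frac N4 .
\]
Each of the $b$ machines retains at least $e=\max\{q_L,\beta-p_j\}$. For a low machine, this follows from (S2) and the fact that $j$ does not fit. A high machine retains more than $1+\beta-p_j-q_H=q_H-p_j$, which is at least $e$ because $q_H=q_L+1/2$ and $q_H>\beta$. Thus $b\le N/(4e)$. We have $4e\ge1+2\eps$ in general, and $4e\ge4/3+4\eps$ if $p_j\le1/6$. This proves (\ref{eq:blocked}).

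For $\eps\le1/6$,
\[
\frac1{1+\eps}\le1-\frac{5\eps}6\qquad\mbox{and}\qquad\frac1{4/3+\eps}\le\frac34-\frac\eps3 .
\]
Substituting in $|A_j|\ge N-b-\eps N/3$ gives $|A_j|\ge\eps N/2$ and $|A_j|\ge N/4$, respectively. \qed
\end{proof}

Next, the choice in Step 3(b) prevents the sets $A_j$ of pending jobs from overlapping much.

\begin{lemma}
\label{lem:overlap}
Fix the turn of a job $j^*$, a machine $i$, and a target with quota $q$. Let $Q$ be the set of pending jobs $j$ that have this target and satisfy $i\in A_j$. Then $p(Q)<q$.
\end{lemma}

\begin{proof}
Every $j\in Q$ has $p_j<q$, since otherwise $\tau_j=j$. Assume that $p(Q)\ge q$, and let $j$ be the first job of $Q$. The other jobs of $Q$ are stuck at their own turns, so they are unplaced at the turn of $j$. They all have $i$ in their lists. Hence all of $Q$ appears in the sequence that $j$ forms for $i$ in Step 3(a). All jobs of $Q$ precede $j^*$, so $\tau_j\preceq\tau_{ij}\prec j^*$. This contradicts the fact that $j$ is pending. \qed
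\end{proof}

We now combine the two estimates.

\begin{lemma}
\label{lem:pending}
At every turn, at most $\eps k/3=3\sqrt m$ jobs are pending. Moreover, $A_j\neq\emptyset$ for every stuck job $j$.
\end{lemma}

\begin{proof}
We use induction over the turns. Consider the turn of $j^*$, and assume that both claims hold for all earlier turns.

Let $j$ be a pending job with $p_j\le1/2$. It is not tiny, and Lemma~\ref{lem:choices} applies to its turn. If $p_j>1/6$, then $p_j|A_j|\ge\frac16\cdot\frac{\eps k}2$. Otherwise $p_j|A_j|\ge\frac\eps3\cdot\frac k4$. In both cases $p_j|A_j|\ge\eps k/12$. Summing Lemma~\ref{lem:overlap} over all machines and both targets gives
\[
\sum_{j\ \mathrm{pending}}p_j|A_j|\ \le\ (q_L+q_H)\,m\ \le\ \frac76m .
\]
Hence at most $14m/(\eps k)=\frac{14}9\sqrt m$ pending jobs have size at most $1/2$.

Let $j_1\prec\cdots\prec j_t$ be the pending jobs of size greater than $1/2$. They raised distinct machines $i_1,\ldots,i_t$ to high, and each of these jobs has size less than $q_H$. For $a<b$, we have $i_a\notin M_{j_b}$. Otherwise, since $j_b\prec j^*\preceq\tau_{j_a}$, job $j_b$ would have been placed on $i_a$ at the turn of $j_a$.

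Let $j_b\in B_r$. At the turn of $j_b$, at most $r-1$ machines are high, and at least $b-1$ of them lie outside $M_{j_b}$. Therefore
\[
|A_{j_b}|\ \ge\ r-\bigl((r-1)-(b-1)\bigr)\ =\ b .
\]
Any two of the jobs $j_1,\ldots,j_t$ have total size greater than $1>q_H$. By Lemma~\ref{lem:overlap}, the sets $A_{j_1},\ldots,A_{j_t}$ are pairwise disjoint. Thus $t(t+1)/2\le m$, and $t\le\sqrt{2m}$.

Altogether, at most $(\frac{14}9+\sqrt2)\sqrt m<3\sqrt m$ jobs are pending.

Finally, suppose that $j^*\in B_r$ is stuck. If its target is high, then fewer than $r\le|M_{j^*}|$ machines are high, so $A_{j^*}\ne\emptyset$. If its target is low, then $p_{j^*}\le1/2$, and $A_{j^*}\ne\emptyset$ by Lemma~\ref{lem:choices}. \qed
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:restricted}.}
By Lemma~\ref{lem:pending}, algorithm $A_R$ reaches the final phase. By Lemma~\ref{lem:basic}, all loads at that point are at most $3/2+\eps$. Let $D$ be the set of jobs that are still deferred.

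Fix a machine $i$, and let $D_i=\{j\in D:i\in A_j\}$. If $D_i$ is not empty, let $j$ be its last job. When the test in Step 4 was made for $j$, all jobs of $D_i$ were deferred. The test failed, since otherwise $j$ would have been placed. Hence $p(D_i)<q_H<1$.

Tiny jobs have size less than $1/6$, so Lemmas~\ref{lem:choices} and~\ref{lem:pending} give $|A_j|\ge k/4$ for all $j\in D$. It follows that
\[
\frac k4\,p(D)\ \le\ \sum_{j\in D}p_j|A_j|\ =\ \sum_{i\in\cM}p(D_i)\ \le\ m .
\]
Every list has at least $k$ machines. In the final phase, each job is therefore placed on a machine that has so far received at most $p(D)/k\le4m/k^2=4\eps^2/81\le\eps/9$ in this phase. The job itself adds less than $\eps/3$. The makespan is thus at most
\[
\frac32+\eps+\frac\eps9+\frac\eps3\ =\ \frac32+\frac{13}{h\sqrt m}.
\]
Each turn scans the jobs at most once per machine, so the running time is polynomial. \qed

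\medskip
Combining Theorems~\ref{thm:general},~\ref{thm:lower} and~\ref{thm:restricted}, we obtain the following.

\begin{corollary}
For $1\le k\le m-2$,
\[
\frac32\ \le\ R(m,k)\ \le\ \min\left\{\frac53,\ \frac32+\frac{13\sqrt m}{k}\right\}.
\]
In particular, $R(m,k)\to3/2$ if $k\le m-2$ and $k/\sqrt m\to\infty$, whereas $R(m,k)\ge8/5$ if $1\le k\le\sqrt m-2$.
\end{corollary}

For restricted instances, the assignment for $\sP$ need not be supplied. For any fixed $\eta>0$, the scheme of \cite{OLL08} finds one of makespan at most $(1+\eta)\OPT(\sP)$ in polynomial time. The upper bound of the corollary is thus attained, up to a factor of $1+\eta$, from $\bP$ alone.

\end{document}
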